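# The Cost of Not Knowing Isotropic Position in Robust Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study robust clustering of Gaussians in $\mathbb R^d$ whose covariances have Frobenius separation $\Delta$ in isotropic position, when that position is known only up to condition number $\kappa$. For any fixed number of components and any fixed positive noise rate, we prove a low-degree lower bound at
$$n^*=\frac{d^2}{\Delta^4}\min\{\kappa^4,\Delta^2\}$$
samples, up to an arbitrarily small power of $d$. The bound covers all $\Delta\le d^{1/4-\Omega(1)}$ and all $\kappa$ above a constant. For two components with constant weights, small constant noise and $\Delta$ above a constant, we give polynomial-time algorithms that use $\tilde O(n^*)$ samples. Without noise, $\tilde O(d+d^2/\Delta^4)$ samples suffice for two components at every $\kappa$.

## 1 Introduction

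Jia and Vempala [14] showed that separation of covariances is enough to cluster a Gaussian mixture in the presence of outliers. Consider $k$ components $N(\mu_i,\Sigma_i)$ with smallest weight $w$ and overall covariance $\Sigma$. We call the mixture *$\Delta$-separated* if
$$\|\Sigma^{-1/2}(\Sigma_i-\Sigma_j)\Sigma^{-1/2}\|_F\ge \Delta/w\qquad\text{for all } i\ne j.$$
(Their alternative condition on the means cannot hold in isotropic position when $\Delta>2$.) Their algorithm first makes the mixture nearly isotropic with a robust covariance estimate, and then solves a semidefinite program. Later work weakened the hypothesis to separation in total variation [4, 9], and reduced the sample size for Frobenius separation to $\tilde O(d^2)$ [11].

A larger separation should permit a smaller sample. We ask how much smaller, and find that the obstacle is the step that computes isotropic position. To measure its cost, call a mixture *$\kappa$-isotropic* if it has mean zero and $I/\kappa\preceq\Sigma\preceq I$. Without noise, $\kappa$ hardly matters, since $O(d)$ samples reduce it to a constant.

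The closest earlier lower bounds concern robust covariance estimation in spectral norm. Diakonikolas, Kane and Stewart [12] gave statistical query evidence that this task needs about $d^2$ samples. Low-degree versions follow from Mao and Wein [18] and from Diakonikolas, Hopkins, Pensia and Tiegel [10]. Adil et al. [2] obtain bounds for robust regression that involve the condition number. The covariance constructions hide one direction, using independent outliers. They do not obstruct clustering at large $\Delta$: in isotropic position $\|\Sigma_i-\Sigma_j\|\le 1/w$, so the separation occupies at least $\Delta^2$ directions.

Our main result hides all of these directions at once. Set $n^*=(d^2/\Delta^4)\min\{\kappa^4,\Delta^2\}$.

**Theorem 1.** *Fix $k\ge2$, $\eta\in(0,1/2]$ and $\alpha>0$. There is a constant $C$ such that the following holds as $d\to\infty$. Suppose*
$$\Delta\ge1,\qquad \kappa\ge C,\qquad \Delta^4\le\kappa^2d,\qquad d^{1+\alpha}\le n\le d^{-\alpha}n^*.$$
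*Then there are a random matrix $X\in\mathbb R^{n\times d}$ with row labels $g:[n]\to\{0,\dots,k\}$, and an independent random matrix $X^\circ$, with these properties.*

*(a) Up to total variation $o(1)$, $X$ is an $\eta$-corrupted sample from a randomly chosen $\kappa$-isotropic, $\Delta$-separated mixture of $k$ centered Gaussians with equal weights. The label of a row is its component, or $0$ for an outlier. The matrix $X^\circ$ is an uncorrupted sample from a single Gaussian with a randomly chosen covariance.*

*(b) For every $L\subseteq[n]$ with $|L|\le\sqrt n$, every value of the restriction $g_L$, and every polynomial $f$ of degree at most $d^{\alpha/50}$,*
$$\big|\mathbb E[f(X)\mid g_L]-\mathbb Ef(X^\circ)\big|\le o(1)\sqrt{\operatorname{Var}f(X^\circ)}.$$

*(c) Fix $\varepsilon>0$. Suppose an algorithm, given $n$ $\eta$-corrupted points from any such mixture, labels a $1/k+\varepsilon$ fraction of the uncorrupted points correctly with probability at least $2/3$. Then, for a random $L$ of size $\lfloor\sqrt n\rfloor$, one call to it distinguishes $(X,L,g_L)$ from $(X^\circ,L,g_L)$ with advantage $2/3-o(1)$.*

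So beating random guessing solves a testing problem on which all polynomials of degree $d^{\alpha/50}$ fail. For two components we match the bound. Write $\Lambda=\log^3(nd)$.

**Theorem 2.** *Fix $w,\varepsilon>0$. There are constants $C,\eta_0>0$ with the following property. Suppose we are given $n$ $\eta$-corrupted points from a $\Delta$-separated mixture of two Gaussians with smallest weight $w$, where $\Delta\ge C$ and $\eta\le\eta_0$. In each case below, a polynomial-time algorithm misclassifies at most $\varepsilon n$ points with probability at least $0.9$:*

*(a) $n\ge C\Lambda d^2/\Delta^2$;*

*(b) the mixture is $\kappa$-isotropic with $\kappa\le\Delta/C$, and $n\ge C\Lambda\kappa^4d^2/\Delta^4$;*

*(c) $\eta=0$ and $n\ge C(d+\Lambda d^2/\Delta^4)$.*

Cases (a) and (b) together give $\tilde O(n^*)$. Theorem 1 applies to every $\kappa\ge C$ when $\Delta\le d^{1/4-\alpha}$, and to every $\Delta\le d^{1/2-\alpha}$ when $\kappa\ge\max\{C,\Delta\}$. In the first range, the threshold exceeds the noise-free bound by the factor $\kappa^4$ until $\kappa=\sqrt\Delta$. Past that point, the promise on $\kappa$ no longer lowers the threshold.

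The obstruction is computational. In our instances the components lie on distinct proper subspaces of equal dimension. If $\eta<1/(4k)$, any subspace of that dimension containing $n/(2k)$ sample points contains $d$ points of one component, and so equals its span. Exhaustive search therefore classifies every uncorrupted point.

Theorem 1 is unconditional. Its bearing on all efficient algorithms rests on the low-degree heuristic [16], which has known exceptions [15]. We do not determine the dependence on $k$ or $\eta$.

### 1.1 Approach

Let the components differ on a hidden subspace of dimension $s\approx\Delta^2$, where the mixture has variance about $1/\kappa$. The outliers restore the variance there, so whitening the sample leaves an apparent separation of only $\Delta/\kappa$. This explains the term $\kappa^4d^2/\Delta^4$, provided the outliers cannot be identified.

Heuristically, independent outliers would be visible in the matrix of squared inner products once $n\gg d^2/s^2$. We therefore use dependent outliers, whose extra power in mean testing was shown in [6]. They control the spectrum of the inliers' Gram matrix relative to that of the whole sample. We give this spectrum $s$ small eigenvalues, and adjust the others so that its first three moments are those of pure Gaussian data. The fourth moment changes by about $s$, which goes undetected while $s\ll d^2/n$. This explains the term $d^2/\Delta^2$. The construction is a quiet planting in the sense of [5].

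The proof has two parts. First, since the rows are dependent, we replace the usual Hermite calculation by an expansion in traceless tensors and cumulants. Second, we show that the inliers are still independent samples from a mixture with condition number at most $\kappa$. A transposition identity (Lemma 8) gives this.

## 2 Background and Preliminaries

**Noise model.** An $\eta$-corrupted sample is an i.i.d. sample in which an adversary, after seeing it, has replaced at most $\eta n$ points. Clusterings are compared up to a permutation of labels. Algorithms use real arithmetic.

**Notation.** The constants $c,C>0$ depend only on the parameters fixed in the relevant theorem. We write $\|\cdot\|$ for the operator norm, $O_P$ for boundedness in probability, and "w.h.p." for probability $1-o(1)$. Put $\rho=d/n$.

**Frames.** A *frame* is a matrix with orthonormal columns. A uniform $N\times r$ frame can be written as $G(G^TG)^{-1/2}$ with $G$ standard Gaussian. The singular values of $G$ lie in $\sqrt N\pm(\sqrt r+t)$ except with probability $2e^{-t^2/2}$ [21]. This gives the first part of the next fact. The second is concentration on $SO(N)$ [19].

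**Fact 3.** *Let $U$ be a uniform $N\times r$ frame, with $r\le d=o(n)$ and $N=\Theta(n)$. For a fixed orthogonal projection $\Pi$, w.h.p. $\|U^T\Pi U-(\operatorname{tr}\Pi/N)I\|\le C\sqrt\rho$. Every $O(\sqrt d)$-Lipschitz function of $U$, in Frobenius norm, is $O(1)$-subgaussian about its mean.*

**Sums of rank-one matrices.** The matrix Rosenthal inequality [20] and Gaussian hypercontractivity give the following.

**Fact 4.** *Let $v_1,\dots,v_n\in\mathbb R^q$ be independent, each a polynomial of degree at most two in a Gaussian vector. Then*
$$\mathbb E\Big\|\sum_a v_av_a^T\Big\|\le C\Big(n\max_a\|\mathbb Ev_av_a^T\|+\log^3(nq)\max_a\mathbb E|v_a|^2\Big).$$

**Invariant tensors.** For a pairing $\pi$ of $[2q]$, let $\delta_\pi$ be the tensor that places an identity matrix on each pair. These tensors span the $O(n)$-invariant tensors of order $2q$ [13]. For a product of orthogonal groups acting on blocks of coordinates, the same holds with a block projection on each pair. A tensor is *traceless* if every contraction of two of its indices vanishes.

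Let $\ell(\pi,\pi')$ be the number of cycles in $\pi\cup\pi'$. Then $q-\ell$ is a metric on pairings, and
$$\sum_{\pi'}x^{\,q-\ell(\pi,\pi')}=\prod_{j<q}(1+2jx)\le e^{q^2x}\qquad(x\ge0).\tag{1}$$
See [8] for this calculus.

## 3 Quiet Gram Matrices

Assume the hypotheses of Theorem 1, and set
$$r=\lceil\Delta^2\rceil,\qquad s=kr,\qquad \theta=C_0/\kappa\le\tfrac14,\qquad \tau=d^{-\alpha/8}(d^2/n)^{1/4}.$$
The constant $C_0$ is chosen in Section 6.5. The hypotheses give $s+d\rho^2\le Cd^{-\alpha}d^2/n$ and $\theta^2s+\theta s\rho\le Cd^{-\alpha/2}d/\sqrt n$. The bound on $\theta s\rho$ uses $\Delta^4\le\kappa^2d$. Hence
$$\tau\to\infty,\qquad s=o(d\rho),\qquad s+d\rho^2=o(\tau^4),\qquad \theta^2s+\theta s\rho=o(\tau^2).\tag{2}$$

Let $g$ be a uniformly random division of the rows into groups of sizes $n_1=\dots=n_k=\lceil(1-\eta)n/k\rceil$ and $n_0=n-kn_1$. Groups $1,\dots,k$ are the *inliers*, and $p=1-n_0/n$ is their fraction. Let $\Pi_h$ be the coordinate projection onto group $h$.

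An $n\times d$ frame $Q$ has Gram matrices $S_h=Q^T\Pi_hQ$, which sum to $I$. Put
$$K=QQ^T,\qquad E_h=(n/n_h)S_h-I.$$
For a word $u=h_1\cdots h_j$, write $S_u=S_{h_1}\cdots S_{h_j}$. A superscript $\circ$ marks the corresponding objects for a uniform frame $Q^\circ$.

**Definition 5.** The tuple $S=(S_0,\dots,S_k)$ is *quiet* if

1. $|\operatorname{tr}S_u-\mathbb E\operatorname{tr}S^\circ_u|\le\tau^{|u|}$ for all words of length $|u|\le3$;
2. $\operatorname{tr}E_h^4\le\tau^4$ for all $h$.

The following is our main lemma. It is proved in Sections 6.1 and 6.2.

**Lemma 6.** *Fix a quiet tuple $S$. Given $g$, let the rows of $Q$ in group $h$ be $U_hS_h^{1/2}$, where the $U_h$ are independent uniform frames. If $|L|\le\sqrt n$ and $f$ is a polynomial of degree at most $d^{\alpha/50}$, then*
$$\big|\mathbb E[f(K)\mid g_L]-\mathbb Ef(K^\circ)\big|\le Cd^{-\alpha/40}\sqrt{\operatorname{Var}f(K^\circ)}.$$

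## 4 The Hard Instance

We first choose the spectrum of the inliers. Let $B^\circ=I-S_0^\circ$.

**Lemma 7.** *W.h.p. over $B^\circ$, there is a diagonal matrix $B=\theta I_s\oplus B_*$ with $\operatorname{tr}B^j=\operatorname{tr}(B^\circ)^j$ for $j=1,2,3$ and $I/3\preceq B_*\preceq(1-\eta/2)I$. All but $O(s)$ of its diagonal entries equal $p+O(\sqrt\rho)$.*

The instance is generated as follows.

1. Draw $B^\circ$ and take $B$ from Lemma 7. Draw $g$ independently.
2. Let $U_*$ be a uniform frame with $d-s$ columns on the inlier rows. For $i\in[k]$, let $Z_i$ be an independent uniform frame with $r$ columns on group $i$, extended by zeros. The inlier rows of $Q$ are
$$Q_{\rm in}=\big[\sqrt\theta Z_1\mid\cdots\mid\sqrt\theta Z_k\mid U_*B_*^{1/2}\big].$$
3. The remaining rows are $U_0(I-Q_{\rm in}^TQ_{\rm in})^{1/2}$, for an independent uniform frame $U_0$.
4. Let $\Gamma$ be an independent $d\times2d$ standard Gaussian matrix. Let $H$ be a $2d\times d$ frame spanning its row space, chosen as a function of that space. Set $X=c_0\sqrt n\,Q\Gamma H$, where $c_0$ is a small constant.

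Define $X^\circ$ by Step 4 from a fresh uniform frame and a fresh $\Gamma$. The next identity converts Step 4 into independent sampling.

**Lemma 8.** *Let $N\ge2d\ge q$, and fix a $q\times q$ matrix $A\succeq0$. Let $U$ be a uniform $N\times q$ frame, and let $V^T$ consist of the first $2d$ rows of another. Let $\Gamma\in\mathbb R^{q\times2d}$ and $G\in\mathbb R^{N\times q}$ be standard Gaussian, with all four matrices independent. Then $UA\Gamma$ and $GAV$ have the same law.*

*Proof.* The $N\times N$ matrices $UAG^T$ and $GAU^T$ are transposes, so they have the same singular values. The law of each is invariant under left and right multiplication by $O(N)$. Hence their laws agree. Take the first $2d$ columns. ∎

**Lemma 9.** *W.h.p. $Q_{\rm in}^TQ_{\rm in}\preceq I$, and the Gram matrices of $Q$ are quiet.*

We condition the construction on the events in Lemmas 7 and 9.

## 5 Algorithms

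Both algorithms append a coordinate $1$ to every point $x_a$. The first adapts the filter of [11] to a sample too small for accurate covariance estimation.

**Algorithm 1 (arbitrary position).** Set $\sigma^2=1+\Lambda d^2/n$ and $T=[n]$. Repeat:

1. Compute $\hat M=|T|^{-1}\sum_{a\in T}x_ax_a^T$ and $Y_a=\hat M^{-1/2}x_ax_a^T\hat M^{-1/2}$.
2. Find a symmetric $A$ with $\|A\|_F=1$ that maximizes the variance of $t_a=\langle Y_a,A\rangle$ over $T$. Let $q_-,q_+$ be the $w/4$ and $1-w/4$ quantiles of these values.
3. If $q_+-q_->6C_1\sigma$, split the points at $(q_-+q_+)/2$ and stop. Otherwise delete one $a\in T$, chosen with probability proportional to $(t_a-q_-)^2$.

The second uses spectral deletion of vertices and a Grothendieck relaxation, following work on graphs with corrupted vertices [1, 17].

**Algorithm 2 ($\kappa$-isotropic position).**

1. Form $G_{ab}=\langle x_a,x_b\rangle^2$, with $a$ in the first half of the sample and $b$ in the second.
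2. Repeat $\lceil10^4\eta_0n\rceil$ times. Center the rows and columns of the current submatrix to get $\bar G$, and compute its top unit singular vectors $x,y$. Delete row $a$ with probability $x_a^2/2$, or column $b$ with probability $y_b^2/2$.
3. Keep the $\bar G$ of smallest norm. Find sign vectors $x,y$ for which $x^T\bar Gy$ is at least half its maximum, using [3].
4. Label the remaining points by the signs of $\bar Gy$ and $\bar G^Tx$, and the deleted points arbitrarily.

## 6 Proofs

### 6.1 Polynomials of a Random Projection

**Lemma 10.** *On rank-$d$ projections, every polynomial of degree $D\le d^{\alpha/50}$ can be written as $\sum_{m=0}^Df_m$, where $f_m(K)=\langle F_m,K^{\otimes m}\rangle$ and $F_m$ is traceless. The variables $f_m(K^\circ)$ are orthogonal, and the $F_m$ can be chosen so that*
$$\mathbb Ef_m(K^\circ)^2\ge(d/n^2)^m\|F_m\|_F^2.$$

*Proof.* Every tensor is a traceless tensor plus tensors with an identity factor. Since $K^2=K$ and $\operatorname{tr}K=d$, an identity factor lowers the degree. This gives the decomposition by induction. By averaging, we may assume that $F_m$ is invariant under the $2^mm!$ permutations that preserve the standard pairing $\sigma_0=\{12,34,\dots\}$.

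For $q\le2D$, invariance gives $\mathbb E(K^\circ)^{\otimes q}=\sum_\pi\omega_\pi\delta_\pi$. Let $\pi_0$ be the standard pairing of $[2q]$. Taking the inner product with $\delta_\pi$ yields
$$\sum_{\pi'}n^{\ell(\pi,\pi')}\omega_{\pi'}=d^{\ell(\pi,\pi_0)}.$$
Substitute $\omega_\pi=n^{-q}d^{\ell(\pi,\pi_0)}x_\pi$. By the triangle inequality for $q-\ell$, the system becomes
$$x_\pi+\sum_{\pi'\ne\pi}a_{\pi\pi'}x_{\pi'}=1,\qquad 0\le a_{\pi\pi'}\le\rho^{\,q-\ell(\pi,\pi')}.$$
By (1), the row sums of $a$ are at most $e^{q^2\rho}-1=o(1)$. Hence $x_\pi=1+o(1)$ uniformly.

Now $\langle F_m\otimes F_{m'},\delta_\pi\rangle$ vanishes unless every pair of $\pi$ joins the two factors. This proves orthogonality.

For $m=m'$, the surviving pairings correspond to permutations $\beta$ of $[2m]$, and $\ell(\pi,\pi_0)=\ell(\beta\sigma_0,\sigma_0)$. The inner product equals $\|F_m\|_F^2$ if $\beta$ preserves $\sigma_0$, and is at most that in absolute value otherwise. Using (1) again,
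$$\mathbb Ef_m(K^\circ)^2\ge2^mm!\,\frac{d^m}{n^{2m}}\|F_m\|_F^2\Big(1-o(1)-2(e^{m^2/d}-1)\Big).$$
Since $m^2=o(d)$, the claim follows. ∎

### 6.2 Cumulants

We need a bound on cumulants of Haar matrices that is uniform in their order. The proof is a Schwinger–Dyson recursion; compare [7].

**Lemma 11.** *Let $U$ be Haar distributed in $O(N)$, and let $q\le N/4$. The joint cumulant of $U_{a_1x_1},\dots,U_{a_{2q}x_{2q}}$ has the form*
$$\sum_{\pi,\pi'}c_{\pi\pi'}\delta_\pi(a)\delta_{\pi'}(x),\qquad\text{where}\quad\sum_{\pi,\pi'}|c_{\pi\pi'}|\le(2q)!\,8^qN^{1-2q}.$$
*Cumulants of odd order vanish.*

*Proof.* Let $W(T)=\log\mathbb Ee^{\langle T,U\rangle}$, $M=T^TT$ and $p_j=\operatorname{tr}M^j$. The function $W$ is even and invariant on both sides. So its Taylor part $W_q$ of degree $2q$ is a unique polynomial in $p_1,\dots,p_q$. Let $|W_q|_1$ be the sum of the absolute values of its coefficients. Define
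$$\mathcal Lf=\sum_{a,x,y}M_{xy}\partial_{ax}\partial_{ay}f,\qquad [f,f']=\sum_{a,x,y}M_{xy}\partial_{ax}f\,\partial_{ay}f'.$$
The identity $U^TU=I$ gives $\mathcal LW+[W,W]=p_1$. Direct differentiation gives
$$[p_i,p_j]=4ij\,p_{i+j},\qquad \mathcal Lp_j=2j\Big((N+j-1)p_j+\sum_{i=1}^{j-1}p_ip_{j-i}\Big).$$

Thus $\mathcal L$ sends a monomial of degree $q$ in $M$ to $2Nq$ times itself, plus terms with total coefficient $4q(q-1)$. For $q\le N/4$, this implies $|\mathcal LW_q|_1\ge Nq|W_q|_1$. The numbers $h_q=q|W_q|_1$ therefore satisfy
$$h_1=\frac1{2N},\qquad h_q\le\frac4N\sum_{j=1}^{q-1}h_jh_{q-j}.$$
The Catalan recursion gives $h_q\le8^qN^{1-2q}$.

Each monomial in $W_q$ contracts $2q$ copies of $T$ along a pairing of rows and a pairing of columns. Differentiating it $2q$ times produces $(2q)!$ terms of the stated form. ∎

*Proof of Lemma 6.* Fix $1\le m\le d^{\alpha/50}$.

**Reduction to cycles.** For $h\in[k]$, put $O_h=\Pi_h-(n_h/n)I$. These matrices, together with $I$, span $\Pi_0,\dots,\Pi_k$. The law of $K$ given $g$ is invariant under $\prod_hO(n_h)$. Hence, modulo tensors with an identity factor,
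$$\mathbb E[K^{\otimes m}\mid g]\equiv\sum_{\sigma,\chi}\varphi(\sigma,\chi)\,O^{\sigma,\chi}.\tag{3}$$
Here $\sigma$ is a pairing of $[2m]$, $\chi\in[k]^m$, and $O^{\sigma,\chi}$ places $O_{\chi_j}$ on the $j$th pair of $\sigma$.

To find the coefficients, choose distinct rows $a_j$ in group $\chi_j$ and $b_j$ in group $0$. Put $\xi_j=e_{a_j}+\mathrm i\,e_{b_j}$. Then $\xi_j^T\xi_l=0$ for all $j,l$. Also, $\xi_j^TO_h\xi_l$ equals $1$ if $j=l$ and $h=\chi_j$, and equals $0$ otherwise. Contracting (3) with $\xi_j$ at both positions of the $j$th pair gives
$$\varphi(\sigma,\chi)=\mathbb E\prod_{\{j,l\}}z_j^Tz_l,\qquad z_j=Q^T\xi_j.\tag{4}$$
The product is over the $m$ edges of the $2$-regular multigraph on $[m]$ determined by $\sigma$. This graph is a union of cycles, with vertices colored by $\chi$. The value of (4) does not depend on $g$.

Expand (4) by the moment–cumulant formula, as a sum over partitions of the $2m$ half-edges into blocks. For a collection $\mathcal C$ of cycles, let $\psi(\mathcal C)$ be the sum over those partitions of its half-edges that connect all its cycles. Then
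$$\varphi(\sigma,\chi)=\sum_{\mathcal P}\prod_{\mathcal C\in\mathcal P}\psi(\mathcal C),\tag{5}$$
where $\mathcal P$ ranges over partitions of the set of cycles. We claim that if $\mathcal C$ has $e$ edges, then
$$|\psi(\mathcal C)|\le(Ce^2\tau/n)^e.\tag{6}$$

**Structure of a term.** By independence, the cumulant of a block is a sum over $h$ of cumulants of $U_h$. Apply Lemma 11. Different vertices use different rows, so a nonzero block contains both half-edges at each of its vertices.

The column pairing divides a block of size $2q$ into $q$ *strands*, each carrying the matrix $S_h$. For a block of size two at vertex $j$, we keep the sum over $h$ together. Its single strand carries
$$S_{\chi_j}/n_{\chi_j}-S_0/n_0=(E_{\chi_j}-E_0)/n.$$
Strands and edges form closed loops. Summing over the column indices gives one trace for each loop.

Suppose a term has $b$ blocks, of which $b_2$ have size two, and has $\ell$ loops. Put $t=e-b$. The bipartite graph that joins blocks to loops along the $e$ strands is connected, so $\ell\le t+1$. Also $e-b_2\le2t$, because $q\le2(q-1)$ for $q\ge2$.

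The powers of $n$ from all blocks multiply to $n^{-e-t}$. The remaining coefficients, summed over all partitions and pairings, total at most $C^e(2e)!\le(Ce^2)^e$.

**At least four edges.** Put $\epsilon_e=\max_h(\operatorname{tr}|E_h|^e/d)^{1/e}$. Since $\|S_h\|\le1$, Hölder's inequality bounds the trace of a loop containing $j$ factors $E_{\chi}-E_0$ by $d(2\epsilon_e)^j$. So a term, apart from its remaining coefficient, is at most
$$n^{-e-t}d^{\,t+1}(2\epsilon_e)^{b_2}\le(2/n)^e\,d\max\{\epsilon_e,\sqrt\rho\}^e\le(C/n)^e\Big(\max_h\operatorname{tr}E_h^4+d\rho^2\Big).$$
The last step uses $e\ge4$ and $\|E_h\|\le C$. By quietness and (2), this is at most $(C/n)^e\tau^4$, which proves (6).

**At most three edges.** Now $n^e\psi(\mathcal C)$ is a sum of $O(1)$ terms. Each has coefficient $O(n^{-t})$ and contains at most $t+1$ factors $\operatorname{tr}S_u$, with $|u|\le e$. Each factor is at most $d\le n$ in absolute value. Hence $n^e\psi(\mathcal C)$ is an $O(1)$-Lipschitz function of these traces.

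Evaluate this function at $S^\circ$. By Fact 3, it is $O(1)$-subgaussian about its mean. The mean of (4) over $S^\circ$ is zero, because $\mathbb E(K^\circ)^{\otimes e}$ is a combination of the $\delta_\pi$ and $\xi_j^T\xi_l=0$. Induction on the number of cycles in (5) now gives $\mathbb E\,n^e|\psi(\mathcal C;S^\circ)|=O(1)$. By the first quietness condition, replacing $S^\circ$ with $S$ costs $O(\tau^e)$. This proves (6).

It follows from (5) that $|\varphi(\sigma,\chi)|\le(Cm^3\tau/n)^m$.

**Averaging over the labels.** Let $g,g'$ be independent given $g_L$. The quantity $\langle O_h,O_h'\rangle$ is the size of the intersection of the two groups labeled $h$, minus $n_h^2/n$. It is a shifted hypergeometric variable with mean $O(\sqrt n)$, and it is $O(\sqrt n)$-subgaussian by Hoeffding's inequality. Therefore
$$\big\|\mathbb E[O^{\sigma,\chi}\mid g_L]\big\|_F^2=\mathbb E\prod_{j=1}^m\langle O_{\chi_j},O'_{\chi_j}\rangle\le(Cm\sqrt n)^m.$$

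Decompose $f$ by Lemma 10. The tensor $F_m$ annihilates the terms omitted from (3), and there are at most $(2km)^m$ pairs $(\sigma,\chi)$. Thus
$$\big|\mathbb E[f_m(K)\mid g_L]\big|\le\Big(\frac{Cm^5\tau n^{1/4}}{\sqrt d}\Big)^m\sqrt{\mathbb Ef_m(K^\circ)^2}\le(Cd^{-\alpha/40})^m\sqrt{\operatorname{Var}f(K^\circ)}.$$
Since $f_0=\mathbb Ef(K^\circ)$, summing over $m\ge1$ completes the proof. ∎

### 6.3 The Instance Is Quiet

*Proof of Lemma 7.* Write $Y=B^\circ-pI=(Q^\circ)^TOQ^\circ$, where $O=\sum_{h\ge1}O_h$ is diagonal and has trace zero. Then $\mathbb E\operatorname{tr}Y=0$, and
$$\mathbb E\operatorname{tr}Y^2=\big(\mathbb E(K^\circ_{11})^2-\mathbb E(K^\circ_{12})^2\big)\operatorname{tr}O^2\ge\Big(\rho^2-\frac{\rho}{n-1}\Big)p(1-p)n\ge cd\rho.$$
Since $d\rho\to\infty$, Fact 3 shows that w.h.p. $\|Y\|\le C\sqrt\rho$, $\operatorname{tr}Y=o(d\sqrt\rho)$ and $\operatorname{tr}Y^2=\Theta(d\rho)$.

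We choose the diagonal entries of $B-pI$ to have the same first three power sums as $Y$. Take $s$ entries equal to $\theta-p$. Take $s'=\lceil(4/\eta)^3\rceil s$ entries equal to $(p-\theta)(s/s')^{1/3}\le\eta/4$. Their cubes cancel, and they contribute $O(s)=o(d\rho)$ to the first two power sums. The remaining $d'=d-s-s'$ entries must therefore have a prescribed mean $o(\sqrt\rho)$, variance $\Theta(\rho)$, and skewness $O(1)$.

It remains to find a vector with bounded entries, mean zero, variance one, and this skewness. Let $v$ be the standardized indicator of a small constant fraction of the $d'$ coordinates. If the fraction is small enough, the skewness of $v$ exceeds the target in absolute value. Let $v'$ be a standardized balanced sign vector supported outside that set, so $v'\perp v$. The path $v\cos\phi+v'\sin\phi$ runs from $v$ to $-v$ through bounded standardized vectors. By continuity, it attains the target. ∎

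*Proof of Lemma 9.* Use blocks of sizes $s$ and $d-s$. The diagonal blocks of $Q_{\rm in}^TQ_{\rm in}$ are those of $B$, and its off-diagonal block has norm $o(1)$ w.h.p. by Fact 3. Hence $Q_{\rm in}^TQ_{\rm in}\preceq I$.

By Fact 3 and Lemma 7, w.h.p. each $E_h$ is a matrix of norm $O(\sqrt\rho)$ plus a matrix of rank $O(s)$ and bounded norm. So $\operatorname{tr}E_h^4\le C(s+d\rho^2)=o(\tau^4)$.

For the first quietness condition, we use an intermediate model. Complete $U_*$ to a uniform frame $U=[\tilde Z\mid U_*]$ with $d$ columns on the inlier rows. Put
$$\tilde S_0=I-B,\qquad \tilde S_h=B^{1/2}U^T\Pi_hUB^{1/2}\quad(h\ge1).$$
For $|u|\le3$, the mean $\mathbb E[\operatorname{tr}\tilde S_u\mid B]$ is a conjugation-invariant polynomial in $B$ of degree at most three. It therefore depends only on $\operatorname{tr}B$, $\operatorname{tr}B^2$ and $\operatorname{tr}B^3$, and is unchanged if $B$ is replaced by $B^\circ$. After that replacement, $\tilde S$ has the law of $S^\circ$. Applying Fact 3 to $U$ and to $Q^\circ$ gives
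$$\operatorname{tr}\tilde S_u=\mathbb E\operatorname{tr}S_u^\circ+O_P(1).$$

Now compare $S$ with $\tilde S$, block by block.

- The lower right blocks are equal.
- The off-diagonal blocks of both have squared Frobenius norm $O_P(\theta s\rho)$, because each entry has mean square $O(\theta/n)$. They occur in pairs in a trace.
- The upper left blocks are both $(1-\theta)I$ when $h=0$. When $h\ge1$, they have norm at most $\theta$, and their traces are $\theta r$ and $\theta r+O_P(1)$.

So the upper left contributions differ by $O_P(1)$ for words with at most one nonzero letter. For the other words, both are at most $\theta^2s$ in absolute value. Hence $\operatorname{tr}S_u-\operatorname{tr}\tilde S_u$ is $O_P(1)$ when $|u|=1$, and $O_P(1+\theta^2s+\theta s\rho)$ when $|u|=2,3$. Now apply (2). ∎

### 6.4 Analysis of the Algorithms

Let $M_1,M_2$ be the second moment matrices of the two components after appending the coordinate $1$, and let $M$ be that of the mixture. Then $M_i\preceq M/w$. In isotropic position $|\mu_i|^2\le1/w$, so
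$$\|M^{-1/2}(M_1-M_2)M^{-1/2}\|_F\ge(\Delta-2)/w\ge\Delta.\tag{7}$$

For a point of component $i$ in the sample before corruption, put $\zeta_a=x_ax_a^T-M_i$. For symmetric $A$, the Gaussian moment formula gives $\mathbb E\langle\zeta_a,A\rangle^2\le2\operatorname{tr}(AM_iAM_i)$. If $M\preceq I$, Fact 4 therefore gives
$$\mathbb E\sup_{\|A\|_F=1}\sum_a\langle\zeta_a,A\rangle^2\le Cn\sigma^2.\tag{8}$$
Each event used below has probability at least $0.99$ for suitable constants. In particular, we may assume that each component supplies at least $0.9wn$ points. We call unreplaced points *clean*.

*Proof of Theorem 2(a).* Algorithm 1 is invariant under invertible linear maps, so assume $M=I$. By Markov's inequality, assume the supremum in (8) is at most $Cn\sigma^2$. The hypotheses make $\Delta/\sigma$ as large a constant as we wish. They also give $n\ge Cd$, since $\Delta\le\sqrt d$.

For every unit vector $v$, some component has $v^TM_iv\ge1$. Under that component, $|\langle v,x\rangle|\ge c$ with probability at least $0.9$. By uniform convergence for slabs, every $v$ has at least $wn/2$ such clean points. So $\hat M\succeq cI$ as long as at most $wn/10$ points have been deleted. Consider any iteration in this period.

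Let $\lambda$ be the variance found in Step 2, and put $\tilde M_i=\hat M^{-1/2}M_i\hat M^{-1/2}$. The mean of $Y_a$ over $T$ is $I$. Averaging over the remaining clean points of component $i$ gives
$$\|\tilde M_i-I\|_F\le C(\sqrt\lambda+\sigma).$$
Suppose $\hat M$ has $j$ eigenvalues above $2/w$. The compression of $\tilde M_i$ to their eigenspace is at most $I/2$, so $\sqrt j\le C(\sqrt\lambda+\sigma)$. Splitting along this eigenspace,
$$\Delta\le\|M_1-M_2\|_F\le\frac2w\|\tilde M_1-\tilde M_2\|_F+\frac{2\sqrt j}w\le C(\sqrt\lambda+\sigma).$$
Hence $\lambda\ge c\Delta^2$.

Put $m_i=\langle\tilde M_i,A\rangle$. For large $C_1$, all but $\min\{w,\varepsilon\}n/20$ clean points have $t_a$ within $C_1\sigma$ of their own $m_i$. For small $\eta_0$, it follows that $q_-$ and $q_+$ are within $C_1\sigma$ of $\min_im_i$ and $\max_im_i$. If the algorithm stops, its threshold classifies all of those clean points correctly.

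Otherwise, the clean points contribute $O(n\sigma^2)$ to $\sum_{a\in T}(t_a-q_-)^2$. The whole sum is at least $\lambda|T|\ge cn\Delta^2$. So the deleted point is an outlier with probability at least $1/2$. The expected number of deletions in this period is at most $2\eta n$. Thus the algorithm stops within the period with probability $1-O(\eta/w)$. ∎

*Proof of Theorem 2(b).* We use only $I/\kappa\preceq M\preceq I$. Put $D=M_1-M_2$ and $R=\|D\|_F$. By (7), $R\ge\Delta/\kappa$. Let $u,v$ indicate component $1$ in the two halves of the sample. Before corruption,
$$G_{ab}=R^2u_av_b+\beta_a+\beta'_b+N_{ab},\qquad N_{ab}=u_a\langle D,\zeta_b\rangle+v_b\langle D,\zeta_a\rangle+\langle\zeta_a,\zeta_b\rangle,$$
for some vectors $\beta,\beta'$.

The first two terms of $N$ have expected norm $O(nR)$. For the third, condition on the second half and apply Fact 4 to the rows $(\langle\zeta_a,\zeta_b\rangle)_b$. By (8) and $\mathbb E\|\zeta_b\|_F^2\le Cd^2$, its expected squared norm is $O(n^2+n\Lambda d^2)$. The hypotheses therefore let us assume $\|N\|\le\varepsilon_1nR^2$, for any chosen constant $\varepsilon_1\le1/2$.

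For a vector $x$ on the remaining rows, let $x'$ be its restriction to the clean rows, centered there and extended by zeros. Use the same notation for columns. Centering removes $\beta$ and $\beta'$, so
$$x'^T\bar Gy'=R^2\langle u',x\rangle\langle v',y\rangle+x'^TNy'.\tag{9}$$

Suppose $\|\bar G\|>2nR^2$, and let $x,y$ be its top singular vectors. They have mean zero, so $|x-x'|\le\sqrt2|x_{\rm bad}|$, where $x_{\rm bad}$ is the restriction to the outliers. The same holds for $y$. By (9),
$$\|\bar G\|\le nR^2+\sqrt2\,\|\bar G\|\,(|x_{\rm bad}|+|y_{\rm bad}|).$$
Hence $|x_{\rm bad}|^2+|y_{\rm bad}|^2\ge1/16$, and Step 2 deletes an outlier with probability at least $1/32$. By Markov's inequality, the matrix kept in Step 3 has norm at most $2nR^2$ with probability at least $0.99$.

For sign vectors $x,y$, the centered version of $x$ is within $O(\sqrt{\eta n})$ of $x'$, and likewise for $y$. So (9) gives, uniformly over sign vectors,
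$$\big|x^T(\bar G-R^2u'v'^T)y\big|\le C(\varepsilon_1+\sqrt\eta)\,n^2R^2.\tag{10}$$
The clean entries of $u'$ and $v'$ have magnitude at least $c$, and their signs are the labels. Thus the vectors found in Step 3 satisfy $\langle u',x\rangle\langle v',y\rangle\ge cn^2$. These two inner products have the same sign, and each has magnitude at least $cn$.

By (10), $\bar Gy$ is within $C(\varepsilon_1+\sqrt\eta)n^2R^2$ of $R^2\langle v',y\rangle u'$ in $\ell_1$. The analogous bound holds for $\bar G^Tx$. Counting deleted points and outliers, the number of errors is $O((\varepsilon_1+\sqrt{\eta_0})n)$. This is at most $\varepsilon n$ for small $\varepsilon_1$ and $\eta_0$. ∎

*Proof of Theorem 2(c).* Use $O(d)\le\varepsilon n/2$ points to estimate $M$ within a factor of two [21]. After the resulting change of coordinates, $I/4\preceq M\preceq I$. Apply the proof of (b) to the remaining points, with error $\varepsilon/2$. ∎

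### 6.5 Proof of Main Theorem

*Proof of Theorem 1.* For (a), we may ignore the conditioning in Lemma 9, which changes the law of the inliers by $o(1)$. Fix $B$ and $g$, and split the rows of $\Gamma$ according to the column blocks of $Q_{\rm in}$. Applying Lemma 8 to each independent summand gives
$$Q_{\rm in}\Gamma=\sqrt\theta\sum_iZ_i\Gamma_i+U_*B_*^{1/2}\Gamma_*\ \overset{\rm law}{=}\ \sqrt\theta\sum_iG_iV_i+G_*B_*^{1/2}V_*.$$
Here $G_i$ is standard Gaussian on group $i$ and zero elsewhere, and $G_*$ is standard Gaussian.

Stack $V_1,\dots,V_k,V_*$ into a $d\times2d$ matrix $V$. Its law does not depend on $g$. The displayed matrix has the row space of $\Gamma$ in the first representation and that of $V$ in the second. So $H$ is a function of $V$.

Let $P_i$ be the projection onto the $i$th block of $r$ coordinates of $\mathbb R^s$. Given $B$, $V$ and $g$, the inlier rows are independent centered Gaussians. Those in group $i$ have covariance
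$$\Sigma_i=A^T(\theta P_i\oplus B_*)A,\qquad A=c_0\sqrt n\,VH.$$
In isotropic position, these covariances become $kP_i\oplus I_{d-s}$, up to a common rotation. Their Frobenius distances are $k\sqrt{2r}\ge k\Delta$, so the equal-weight mixture is $\Delta$-separated.

Write each uniform frame as $G(G^TG)^{-1/2}$. This expresses $V$ as a block diagonal matrix times a standard Gaussian $d\times2d$ matrix. W.h.p. their singular values are $\Theta(n^{-1/2})$ and $\Theta(\sqrt d)$, respectively. So $A$ has bounded condition number, with singular values $\Theta(c_0\sqrt d)$. We now divide $X$ and $X^\circ$ by $\sqrt d$, which affects neither (b) nor (c). For small $c_0$, the covariance of the mixture then lies between $c\theta I$ and $I$. Taking $C_0=1/c$ makes it $\kappa$-isotropic.

It remains to describe the adversary. In $n$ independent points from this mixture, w.h.p. every component occurs at least $n_1$ times. The adversary keeps a random set of $n_1$ points from each component. By symmetry, the resulting labels have the law of $g$. It draws the other $n_0\le\eta n$ rows from their conditional law in our construction, given $g$ and the inlier rows. This proves the claim about $X$. The claim about $X^\circ$ follows from Lemma 8 applied to $Q^\circ\Gamma$.

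For (b), the law of $\Gamma H$ is invariant under left multiplication by $O(d)$. So $\mathbb E[f(X)\mid Q]$ is a polynomial in $Q$ that is invariant under right multiplication by $O(d)$. It therefore equals $\bar f(QQ^T)$ for a polynomial $\bar f$ of no larger degree [13]. The same $\bar f$ serves for $X^\circ$, and $\operatorname{Var}\bar f(K^\circ)\le\operatorname{Var}f(X^\circ)$.

The tuple $S$ is quiet and independent of $g$. Given $S$ and $g$, the law of $Q$ is invariant under $\prod_hO(n_h)$, so it is the law in Lemma 6. Apply that lemma to $\bar f$ and average over $S$.

For (c), run the algorithm on the matrix alone. Accept if, under some permutation, its output agrees with $g$ on a $1/k+\varepsilon/2$ fraction of the indices in $L$ that have nonzero labels. When the algorithm succeeds on $X$, the test accepts w.h.p., because $L$ is an independent random subset. On $X^\circ$, the output is independent of $(L,g)$. By Chebyshev's inequality, the agreement is then $1/k+o(1)$ w.h.p. for each of the $k!$ permutations, so the test rejects. ∎
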